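# On the complexity of termination preservation for meta-interpreters with counters and stacks

Claude

*Autonomous unpublished manuscript*

## Abstract

Many meta-interpreters are the "vanilla" one with extra arguments, such as a depth bound, a list of ancestors or a trace. We ask how hard it is to decide whether such an interpreter preserves LD-termination of all definite programs.

We consider interpreters without auxiliary goals, whose extra arguments are stacks and are fresh variables in the initial call. Stack entries may mention the interpreted goals but no other variables, and the conjunction functor is reserved for goals. For this class the problem is coNEXPTIME-complete. If the stacks are counters, it is EXPTIME-complete, and polynomial for a fixed number of arguments.

The shortest computation that exposes a faulty interpreter can be doubly exponentially long. The coNEXPTIME bound rests on a compression theorem for weighted tree automata, which shows that some such computation has a description of exponential size.

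## 1 Introduction

In logic programming, an interpreter can often be given new functionality just by passing more arguments around. One would like to be sure that this does not change which queries terminate. The usual starting point is the "vanilla" meta-interpreter $M_0$:

```
solve(true).
solve((A,B)) ← solve(A), solve(B).
solve(A)     ← clause(A,B), solve(B).
```

Pedreschi and Ruggieri (1997) showed that $M_0$ terminates whenever the interpreted program does. Serebrenik and De Schreye (2005) proved the converse. They extended both directions to *restricted double extended* meta-interpreters whose auxiliary goals terminate. Being restricted requires the extra arguments to be distinct free variables, either in all heads or in all recursive calls. The condition is only sufficient, and it excludes ordinary accumulators.

**Example 1.** This interpreter maintains the ancestors of the current goal and builds a trace in a difference list.

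```
solve(true, As, T, T).
solve((A,B), As, T0, T) ← solve(A, As, T0, T1), solve(B, As, T1, T).
solve(A, As, [call(A)|T0], T) ←
        clause(A,B), solve(B, [A|As], T0, [exit(A)|T]).
```

It is not restricted, but it preserves termination. □

A single symbol can change the answer.

**Example 2.** When called with a free second argument, the depth-bounding interpreter below preserves termination.

```
solve(true, N).
solve((A,B), N) ← solve(A, N), solve(B, N).
solve(A, s(N))  ← clause(A,B), solve(B, N).
```

Now replace the first clause by `solve(true, 0)`, and take the program $\{p\leftarrow a,b,p;\ \ b\leftarrow a;\ \ a\}$. The query $p$ loops, but `solve(p,N)` fails finitely, because the proofs of $a$ and $b$ have different depths. □

We therefore treat termination preservation as a decision problem whose input is the interpreter. We determine its complexity for *stack meta-interpreters*, a class that contains both examples. The problem is coNEXPTIME-complete, and it is EXPTIME-complete for the subclass that uses only counters (Corollary 1).

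Two things make the upper bound difficult. Unification carries information in both directions, so a stack may be popped before its contents are known. Moreover, the computations to be examined are too long to guess. We translate a clash between stack entries into an algebraic condition, and use linear dependence to rearrange a faulty computation until it becomes compressible.

Sections 2 and 3 fix the terminology. Section 4 reduces preservation to a family of unification problems, and Section 5 analyses that family. Section 6 looks beyond stacks, and Section 7 discusses earlier work. The two long proofs are in the appendices.

## 2 Preliminaries

We use the terminology of Apt (1997). Programs are definite, queries are atomic, and unification includes the occur check. A query *LD-terminates* if its LD-tree is finite. A sequence of clauses, renamed apart, determines which atom is resolved with which head under the leftmost selection rule. It yields an LD-derivation exactly when the resulting equations are solvable.

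The set $ce(P)$ contains a fact $\mathit{clause}(H,B)$ for each clause $H\leftarrow B$ of $P$. A body is *true* or a right-nested conjunction of atoms. The symbols *solve*, *clause*, *true* and the conjunction functor have no other use in $P$ or its queries.

**Theorem 1** (Serebrenik and De Schreye 2005). *$Q$ LD-terminates for $P$ if and only if $\mathit{solve}(Q)$ LD-terminates for $M_0\cup ce(P)$.*

Let $F$ be an alphabet, and write $\bar f$ for the formal inverse of $f\in F$. The *height* $h(w)$ of a word over $F\cup\bar F$ is its number of unbarred letters minus its number of barred letters. The word has a *mismatch* if its free reduction contains a factor $f\bar g$ with $f\ne g$. Thus $w$ has no mismatch exactly when it equals $u^{-1}v$ in the free group for some $u,v\in F^*$.

A *straight-line program* (SLP) for a word is an acyclic context-free grammar with one rule per nonterminal that generates this word.

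**Theorem 2** (Lohrey 2006; see Schleimer 2008, Theorems 3.3 and 7.1). *From an SLP for $w$, one can compute in polynomial time an SLP for the free reduction of $w$.*

Hence a mismatch can be detected in polynomial time, by computing the first and last letter derived by each nonterminal of the new SLP.

A *piece* is a tree with at most two holes. An SLP for a tree is a list of pieces ending with that tree. Each entry is either a single symbol, with holes as children, or the result of plugging one earlier entry into a hole of an earlier entry. The size of the SLP is the length of the list.

In a *multiple context-free grammar* (MCFG; Seki et al. 1991) of dimension $m$, each nonterminal derives tuples of words of a fixed length at most $m$. Our rules have at most two nonterminals on the right. A rule builds its tuple by concatenating letters and components of the argument tuples, using each component exactly once.

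## 3 Basic definitions

**Definition 1.** A *pure* meta-interpreter $D$ has the form

$$
\begin{aligned}
&\mathit{solve}(\mathit{true},\mathbf t_1).\\
&\mathit{solve}((A,B),\mathbf t_2)\leftarrow \mathit{solve}(A,\mathbf t_3),\ \mathit{solve}(B,\mathbf t_4).\\
&\mathit{solve}(A,\mathbf t_5)\leftarrow \mathit{clause}(A,B),\ \mathit{solve}(B,\mathbf t_6).
\end{aligned}
$$

The *extra arguments* $\mathbf t_i$ are $n$-tuples of terms that do not contain the conjunction functor. In the last two clauses they may contain the *meta-variables* $A$ and $B$. All other variables are *ordinary*. We write $|D|$ for the size of $D$.

Pure interpreters are double extended interpreters with no auxiliary goals.

**Definition 2.** $D$ *preserves termination* if, for all $P$ and $Q$, the query $Q$ LD-terminates for $P$ exactly when $\mathit{solve}(Q,V_1,\dots,V_n)$ LD-terminates for $D\cup ce(P)$. Here the $V_i$ are distinct variables that do not occur in $Q$.

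**Definition 3.** A *stack term* is a variable, a constant, or a term $f(a_1,\dots,a_k,t)$ with $k\ge0$, where $t$ is a stack term and the $a_i$ contain no ordinary variables. A *stack meta-interpreter* is a pure one whose extra arguments are stack terms. It is a *counter meta-interpreter* if they are built from variables, constants and a single unary symbol.

Example 1 is a stack meta-interpreter, and Example 2 is a counter meta-interpreter. The next definition describes the shapes of computations.

**Definition 4.** A *skeleton* is a finite tree of *leaves*, binary *conjunction nodes* and unary *resolution nodes*, corresponding to the three clauses of $D$. The root is a resolution node. The left child of a conjunction node is a resolution node, and its right child is not a leaf.

Put $c_v=\mathit{true}$ for a leaf $v$, and give every other node $v$ its own new constant $c_v$. The system $E(S)$ of a skeleton $S$ is built as follows.

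- Each node receives a fresh copy of its clause.
- The extra arguments of each recursive call are equated with those of the head at the corresponding child.
- At a conjunction node with children $v,w$, we replace $A,B$ by $c_v,c_w$. At a resolution node $u$ with child $v$, we replace them by $c_u,c_v$.

## 4 Termination of pure meta-interpreters

We first eliminate the quantifier over interpreted programs.

**Lemma 1.** *A pure meta-interpreter preserves termination if and only if $E(S)$ is solvable for every skeleton $S$.*

*Proof.* Suppose that every $E(S)$ is solvable. Erasing the extra arguments turns a derivation for $D$ into one of the same length for $M_0$, since it only removes equations.

Conversely, consider a finite derivation for $M_0$ with no pending call to *clause*, and let $\theta$ solve its equations. Its steps form the top of a skeleton. Complete this to a skeleton $S$ by putting a resolution node and a leaf at each pending call. In a solution of $E(S)$, replace $c_v$ by the $\theta$-instance of the goal called at $v$, for every call $v$ of the derivation. This solves the equations between extra arguments when the meta-variables have their $\theta$-values. The ordinary variables and the $V_i$ do not occur in the equations of $M_0$, so the two solutions combine. The derivation therefore exists for $D$ too.

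An infinite derivation has arbitrarily long prefixes of this kind, and LD-trees are finitely branching. So $D$ and $M_0$ terminate together, and Theorem 1 applies.

Now suppose that $E(S)$ is unsolvable. Define a ground goal $g(v)$ for each node: *true* at a leaf, a new proposition $p_v$ at a resolution node, and $(g(v_1),g(v_2))$ at a conjunction node with children $v_1,v_2$. Let $P$ contain $p_u\leftarrow g(v)$ for each resolution node $u$ with child $v$. Add $q\leftarrow p_r,q$, where $r$ is the root. The query $q$ loops.

Any call $\mathit{solve}(p_r,\mathbf t)$ has a finite LD-tree. A refutation of it would have to follow $S$, and so would solve $E(S)$ with $g(v)$ in place of $c_v$. For non-leaves $v$, the terms $g(v)$ are distinct, and their main functors do not occur in the extra arguments. Replacing their maximal occurrences by the $c_v$ would thus solve $E(S)$. Hence the call fails finitely, and $\mathit{solve}(q,V_1,\dots,V_n)$ terminates. ∎

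For Example 1, the actual ancestor lists and traces solve $E(S)$. For the first interpreter of Example 2, any sufficiently large depth bound at the root gives a solution.

A *colouring* of $E(S)$ replaces each new constant $c_v$ by one of two fixed new constants, the *colours*.

**Lemma 2.** *$E(S)$ is solvable if and only if all its colourings are.*

*Proof.* A solution can be coloured along with the system. If there is no solution, the unification algorithm reaches a clash or an occur-check failure. Its steps remain equivalences after colouring. The final failure also survives, provided that two clashing new constants receive different colours. ∎

## 5 Stack meta-interpreters

Let $D$ be a stack meta-interpreter. In a coloured system, each context $f(a_1,\dots,a_k,\cdot)$ of Definition 3 is ground. We call such a context a *letter*. Each meta-variable has at most three possible values, so the set $F$ of all letters has at most $9|D|$ elements. Every term is uniquely a word over $F$, read from the inside out, applied to a *base* that does not begin with a letter.

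### 5.1 Failure of unification

We turn a coloured system into a graph. The *local graph* of a skeleton node has a vertex for each ordinary variable, and a vertex for each occurrence of a non-variable stack term in the extra arguments, including their tails. An edge labelled $f\in F$ leads from $t$ to $f(t)$. Each local graph is a forest. The $n$ equations between a node and its child become $n$ unlabelled edges, called *links*.

A walk reads $f$ when it follows an $f$-edge and $\bar f$ when it goes against one. A *trail* is a walk that repeats no edge.

Choose distinct integers $d_f$ for $f\in F$, and an indeterminate $z$. Let $f$ act by $x\mapsto zx+d_f$, and $\bar f$ by the inverse map. A word $w$, read from left to right, then acts by

$$x\mapsto z^{h(w)}x+b(w),$$

where $b(w)$ is a Laurent polynomial. Call $w$ *bad* if $h(w)=0$ and $b(w)\notin\mathbb Q[z]$.

A word equal to $f\bar g$ in the free group, with $f\neq g$, is bad, since its $b$-value is $(d_f-d_g)/z$. Conversely, every bad word has a mismatch. Indeed, if $w=u^{-1}v$ with $u,v\in F^*$ of equal length, then $b(w)=b(v)-b(u)\in\mathbb Q[z]$.

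**Lemma 3.** *A coloured system is unsolvable if and only if its graph contains one of the following:*

1. *a closed trail of negative height;*
2. *a trail joining two different constants;*
3. *a trail of negative height starting at a constant;*
4. *a trail with a bad label.*

*If the system is solvable, no walk has a label with a mismatch.*

*Proof.* In a solution, write the value of each vertex $x$ as a word $w_x$ applied to a base. Along a walk from $x$ to $y$ the base is unchanged, and the label equals $w_x^{-1}w_y$ in the free group. At a constant, $w_x$ is empty. This excludes mismatches and all four kinds of trail.

Conversely, assume that none of the four occurs. Then every closed trail has height zero. Start it at a point of minimal height, so that its label is well nested, with barred letters as closing brackets. If some matched pair had different letters, an innermost such pair would delimit a trail with a bad label. So all cycles have trivial labels in the free group, and the reduced label of a walk depends only on its ends.

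In each component, choose a vertex $x_0$ from which all walks have non-negative height. Choose a constant if there is one, as the absence of (3) permits. Let $w_y$ be the reduced label from $x_0$ to $y$. Every prefix of $w_y$ equals $w_x$ for some vertex $x$ on a walk from $x_0$ to $y$. Hence $w_y$ cannot begin with a barred letter. It cannot contain $f\bar g$ either, since a path between the two corresponding vertices would have a bad label. So $w_y\in F^*$.

If $y$ is a constant, then by the absence of (2) and (3) it is the same constant as $x_0$, and $w_y$ is empty. Applying the words $w_y$ to this constant, or to a variable if there is none, gives a solution. ∎

In the faulty version of Example 2, the trail from the leaf below $a$ to the leaf below $b$ starts at $0$ and reads $s\bar s\bar s$. It is of kind (3).

**Lemma 4.** *In time $2^{O(n\log n)}|D|^{O(1)}$ one can construct an MCFG of dimension $n+1$ that generates the labels of all trails of all coloured systems. The same holds for closed trails, for trails joining different constants, and for trails starting at a constant.*

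*Proof.* The $n$ links between a node $v$ and its parent cut a trail into at most $n+1$ segments. The tuple at $v$ lists, in order, the labels of the segments lying in the subtree of $v$. The nonterminal at $v$ records:

- the kind and colour of $v$;
- the sequence of these links used by the trail, with directions;
- which ends of the trail lie in the subtree, their positions in their local graphs, their constants if any, and whether they belong to the same node.

A rule specifies nonterminals for a node and its children, the order and direction in which the at most $3n$ incident links are used, and any ends in the local graph. The local graph is a forest, so the paths connecting these items inside it are determined. We keep the rule if its data agree with its nonterminals, the paths exist and are edge-disjoint, and the kinds of the nodes respect Definition 4. The rule concatenates the labels of these paths with the components of the children's tuples.

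By induction, each nonterminal derives exactly the label tuples of edge-disjoint segments that fit its description. There are $(3n)!\,2^{O(n)}|D|^{O(1)}$ candidate rules. The start symbol selects the nonterminals of resolution nodes that use no link to a parent, contain both ends, and satisfy the required condition on the ends. ∎

### 5.2 Upper bounds

Bad labels are the hard case. We treat them in a more general setting.

**Definition 5.** A *tree system of size $N$* consists of:

- at most $N$ symbols of rank at most two, each with an integer *weight* in $[-N,N]$;
- a space $V=\mathbb Q(z)^d$ with $1\le d\le N$, and a multilinear map $V^k\to V$ for each symbol of rank $k$;
- a linear form $\lambda$ on $V$.

All coefficients are Laurent polynomials over $\mathbb Q$ with exponents in $[-N,N]$. A tree $T$ evaluates to a vector $[T]$, and its weight is the sum of the weights of its nodes. It is *bad* if its weight is zero and $\lambda[T]\notin\mathbb Q[z]$.

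**Theorem 3.** *If a tree system of size $N$ has a bad tree, then it has a bad tree with an SLP of size $N^{O(1)}$.*

The proof is in Appendix A.

**Lemma 5.** *There is a nondeterministic algorithm which, given an MCFG $G$ of dimension $m$, runs in time $(4^m|G|)^{O(1)}$. It accepts if $G$ generates a bad word, and only if $G$ generates a word with a mismatch.*

*Proof.* The matrices

$$M(w)=\begin{pmatrix}z^{h(w)}&0\\ b(w)&1\end{pmatrix}$$

satisfy $M(uv)=M(u)M(v)$. Represent a tuple $(w_1,\dots,w_k)$ by $M(w_1)\otimes\dots\otimes M(w_k)$. A rule uses each component exactly once, so it acts multilinearly on these tensors.

Let $V$ have one such tensor space as a direct summand for each nonterminal, and let a rule vanish on summands that do not match its right-hand side. The weight of a rule is the total height of the letters that it adds. Let $\lambda$ read off $b$ in the summand of the start symbol. This is a tree system of size $(4^m|G|)^{O(1)}$, and its bad trees are exactly the derivation trees of bad words.

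Guess an SLP within the bound of Theorem 3, and check that nonterminals match whenever a piece is plugged in. A piece combines at most $2m$ argument components with at most $3m$ fixed words. After plugging, each new fixed word is a concatenation of $O(m)$ earlier ones. We thus obtain an SLP for the generated word. Accept if this word has a mismatch, using Theorem 2. ∎

**Theorem 4.** *For stack meta-interpreters with $n$ extra arguments, failure to preserve termination can be recognised in nondeterministic time $2^{O(n\log n)}|D|^{O(1)}$. For counter meta-interpreters, the same bound holds deterministically.*

*Proof.* By Lemmas 1–3, we must look for the four kinds of trail in the grammars of Lemma 4. Kind (2) is an emptiness test.

For kinds (1) and (3), we need a word of negative height. Remove useless nonterminals, and suppose that $k$ remain. For each nonterminal and each $i\le k+1$, compute the least total height derivable by a tree of depth at most $i$. These numbers have polynomially many bits. If the last two rounds agree, they give the true minima. Otherwise some derivation from a nonterminal to itself adds negative height, since deleting such derivations would otherwise bring the depth down to $k$ at no cost. Repeating it gives a word of negative height.

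For kind (4), apply Lemma 5. Acceptance is sound by the last sentence of Lemma 3. A counter meta-interpreter has at most one letter, so it has no mismatches and kind (4) cannot occur. ∎

### 5.3 Lower bounds

**Theorem 5.** *Termination preservation for pure meta-interpreters is EXPTIME-hard when the extra arguments use only variables and two constants. It is coNEXPTIME-hard when they use only variables and two unary symbols.*

The proof is in Appendix B. Combining Theorems 4 and 5 gives the main result.

**Corollary 1.** *Termination preservation is coNEXPTIME-complete for stack meta-interpreters and EXPTIME-complete for counter meta-interpreters. For a fixed number of extra arguments, the problems are in coNP and in P respectively.*

The same method settles a question about bracket languages.

**Corollary 2.** *Fix $m\ge2$, and consider MCFGs of dimension $m$ with at most two nonterminals on the right of each rule. Deciding whether every generated word is a factor of a Dyck word over two kinds of brackets is coNP-complete.*

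*Proof.* A word that is not a Dyck factor contains some $fw\bar g$ with $w$ a Dyck word and $f\neq g$, and this factor is bad. Factors of Dyck words have no mismatch. So it suffices to apply Lemma 5 to a grammar for the factors of the language. For fixed $m$, such a grammar has polynomial size: record whether each end of each component lies before, inside or after the chosen factor, and erase the letters outside it.

For hardness, take a subset-sum instance with target $j$. Repeated doubling gives a polynomial-size grammar of dimension two for the words $f^{i+1}\bar f^{\,j}g^{i}\bar g^{\,j+1}$, where $i$ ranges over the subset sums. Such a word fails to be a Dyck factor exactly when $i=j$. ∎

## 6 Extending the language of the extra arguments

Suppose that the extra arguments fall into groups that share no ordinary variables. Then $E(S)$ splits, and by Lemma 1 each group can be checked separately. For instance, an independent argument that builds a proof tree, using a new functor for pairs, always has solvable equations and can be ignored.

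Arbitrary terms cannot be allowed. Devienne et al. (1993) proved that it is undecidable whether a query $p(s)$ terminates for a single clause $p(l)\leftarrow p(r)$. Their theorem transfers directly.

**Example 3.** With $A,B,X$ new variables, consider

```
solve(true, X).
solve((A,B), l) ← solve(A, X), solve(B, r).
solve(A, X)     ← clause(A,B), solve(B, s).
```

Apart from trivial equations, a body with $k+1$ atoms contributes $s=l_1,\ r_1=l_2,\ \dots,\ r_{k-1}=l_k$ to $E(S)$, where subscripts denote fresh copies. Different bodies are independent. So this interpreter preserves termination exactly when $p(s)$ loops. □

## 7 Conclusion

We have determined the complexity of termination preservation for stack and counter meta-interpreters. On these classes, an exact test replaces the sufficient condition of Serebrenik and De Schreye (2005). Their theorems also cover auxiliary goals, which ours do not.

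Skeletons and their equations come from the grammatical view of logic programs (Deransart and Małuszyński 1993). The EXPTIME lower bound is a relative of the one for circularity of attribute grammars (Jazayeri et al. 1975). Cerna (2023) studies another kind of infinite family of unification problems, generated by iterating a substitution. Lemma 4 adapts the connection between tree-walking transducers and MCFGs (Weir 1992).

The closest decision procedures concern brackets. Löbel et al. (2019) decide in polynomial time whether a context-free language consists of Dyck prefixes, and whether a two-copy tree-to-word transducer has balanced output. Baumann et al. (2023) prove that Dyck inclusion is coNP-complete for context-bounded multi-pushdown automata. The labels of our trails may be unbalanced at both ends. This is why Definition 5 needs a weight constraint together with the integrality condition.

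Several known ideas enter Theorem 3 and its application. Algebraic encodings of transducer outputs appear in Seidl et al. (2018). Bounding module chains by a determinant follows the integrality test for weighted word automata of Buna-Marginean et al. (2024), which involves no counter. Chains indexed by counter height appear in Ait El Manssour et al. (2025). Rearrangement by alternating sums comes from the theory of polynomial identities (Kanel-Belov and Rowen 2005). Contracting a tree in rounds is standard in tree compression (Jeż and Lohrey 2016), and our exchange step is a multilinear analogue of an argument of Eisenbrand and Shmonin (2006). To our knowledge, Theorem 3 and the resulting coNEXPTIME classification are new.

We do not know whether the stack case is polynomial for each fixed number of extra arguments.

## Appendix A. Bad trees can be compressed

Write $K=\mathbb Q(z)$ and $R=\mathbb Q[z]$. We first find a bad tree of exponential size, and then compress it.

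**Lemma 6.** *If a bad tree exists, then some bad tree can be evaluated in postorder, with a suitable order of the children at each node, on a stack of at most $d+1$ vectors.*

*Proof.* Among the bad trees with a given multiset of symbols, choose $T$ to maximise the sum of the depths of its nodes. Suppose that $T$ has $d+1$ disjoint subtrees with strictly decreasing sizes, whose roots have strictly increasing depths. Let $T^\sigma$ be obtained by permuting these subtrees by $\sigma$. An alternating form in $d+1$ arguments vanishes on $V$, so

$$\sum_\sigma \operatorname{sgn}(\sigma)\,\lambda[T^\sigma]=0.$$

All the $T^\sigma$ have weight zero, so some $T^\sigma$ with $\sigma\neq\mathrm{id}$ is bad. By the strict rearrangement inequality it has a larger sum of depths, a contradiction.

Now evaluate the larger child first at each binary node. If a branch enters the second child $k$ times, the $k$ siblings evaluated first have strictly decreasing sizes and strictly increasing depths. Hence $k\le d$. The stack holds only their values and the current value. ∎

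A *word system of size $e$* has letters of weight zero, and possibly letters $\uparrow,\downarrow$ of weights $1,-1$. It has a morphism $\mu$ into $e\times e$ matrices, a row $\alpha$ and a column $\beta$. The entries of $\alpha$, $\beta$ and the matrices of the letters are Laurent polynomials with exponents in $[-e,e]$. A word $w$ is a *witness* if it has weight zero and its value $\alpha\mu(w)\beta$ is not in $R$.

**Lemma 7.** *If a witness exists, then there is one of length $e^{O(1)}$.*

*Proof.* Let $Z$ be the set of words of weight zero. Let $Z_k$ consist of those whose prefixes all have weights in $[-k,k]$. Then

$$Z_{k+1}=(Z_k\ \cup\ {\uparrow}Z_k{\downarrow}\ \cup\ {\downarrow}Z_k{\uparrow})^*. \tag{1}$$

*Short words span over $K$.* By (1), the $K$-span of $\mu(Z_k)$ determines that of $\mu(Z_{k+1})$. These spans are therefore constant from $k=e^2$ on. For this $k$ and each $j\in[-k,k]$, take the span of the matrices of the words of length at most $i$ and weight $j$ whose prefix weights stay in $[-k,k]$. This tuple of spaces determines the tuple for $i+1$, and its total dimension is at most $(2k+1)e^2\le3e^4$. So the words of $Z$ of length at most $3e^4$ span $K\mu(Z)$.

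A *context* is a pair $(u,v)$ with $uv\in Z$. It defines the linear form $\varphi_{u,v}(x)=\alpha\mu(u)\,x\,\mu(v)\beta$, which is the trace of $x\,\mu(v)\beta\alpha\mu(u)$. Apply the previous paragraph to the matrices $\operatorname{diag}(\mu(a),\mu(a))$, together with a new letter $\#$ of weight zero and matrix $\left(\begin{smallmatrix}0&\beta\alpha\\0&0\end{smallmatrix}\right)$. The upper right block for $v\#u$ is $\mu(v)\beta\alpha\mu(u)$, and this block is zero unless $\#$ occurs exactly once. So the forms are spanned by those of contexts of length at most $\ell=48e^4$. Call words and contexts of length at most $\ell$ *short*.

*A chain over $R$.* Let $Y_k$ be $Z_k$ or, if all letters have weight zero, the set of words of length at most $k$. We claim that some $Y_k$ with $k=O(e^7)$ contains a witness.

Let $H$ be the common kernel of all the forms $\varphi_{u,v}$, and put $X_k=R\mu(Y_k)+H$. For each context, $\mu(u)H\mu(v)\subseteq H$. It follows that $X_{k+1}=X_k$ implies $X_{k+2}=X_{k+1}$. To see this, decompose a word of $Y_{k+2}$ by (1), or split off its last letter in the second case. Then replace its factors from $Y_{k+1}$, one at a time, by $R$-combinations of words from $Y_k$. Each error term lies in $H$.

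Let $r\le e^2$ be the dimension of $(K\mu(Z)+H)/H$. Choose $r$ short words $w_i\in Z$ and $r$ forms $\varphi_j$ of short contexts such that $G=(\varphi_j(\mu(w_i)))$ is nonsingular. The exponents in $\det G$ are at most $\delta=e^3(2\ell+2)$. Put $k=\ell+\delta+1$, and suppose that $Y_{k+\ell}$ contains no witness.

For $\ell\le i\le k$, the forms $\varphi_j$ then embed $X_i/H$ in $R^r$, and the image contains the rows of $G$. The quotient of $R^r$ by these rows has dimension $\deg\det G\le\delta$ over $\mathbb Q$. So one of the inclusions in $X_\ell\subseteq\dots\subseteq X_k$ is an equality, and hence $\mu(Z)\subseteq X_k$. The form of the empty context maps $X_k$ into $R$, so there is no witness at all. This proves the claim.

*Two applications.* The claim first gives a witness in some $Z_k$ with $k=O(e^7)$. Take the product of the system with the $(2k+1)$-state automaton for $Z_k$, and reset all weights to zero. The product has size $(2k+1)e$, keeps the values on $Z_k$, and gives zero elsewhere. The second case of the claim now bounds the length of a witness. ∎

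**Lemma 8.** *If a bad tree exists, then there is one with $2^{O(N\log N)}$ nodes.*

*Proof.* We simulate the evaluation of Lemma 6 by a word system. A stack of vectors is represented by their tensor product in $\bigoplus_{j\le d+1}V^{\otimes j}$. An instruction is a symbol, together with the order of its arguments if it is binary. It acts linearly on this space, giving zero on overflow or underflow.

Add a finite register with values in $[-N,N]$. It forces each instruction to be followed by as many letters $\uparrow$ or $\downarrow$ as the weight of its symbol prescribes. Start with the empty stack, and finish by applying $\lambda$ when one vector remains and the register is zero.

The system has size at most $(2N+1)(N+1)^{N+1}$. A word with nonzero value codes a tree of the same weight and value. Lemma 6 supplies a witness, and Lemma 7 supplies a short one. ∎

Fix a bad tree with $s$ nodes, and put

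$$r=\lfloor\log_2(s(2Ns+1)^2)\rfloor+1.$$

Regard a piece as a symbol whose rank is its number of holes. It has a size, a weight, and a multilinear map with at most $d^3$ coefficients. A tree labelled by pieces is *admissible* if its expansion is bad and has exactly $s$ nodes.

**Lemma 9.** *Any admissible tree can be relabelled, using only pieces that already occur in it, to give an admissible tree with at most $6rd^3$ distinct pieces.*

*Proof.* Order the nodes and the available pieces, and take the lexicographically least admissible relabelling. Suppose that it uses $q=2rd^3$ distinct pieces of the same rank, and choose one node carrying each. Every $r$-subset of these nodes gives a tuple of pieces, listed in node order. The tuples are distinct, and their number is

$$\binom qr\ge(2d^3)^r>s(2Ns+1)^2d^{3r}.$$

Each tuple has total size in $[1,s]$ and total weight in $[-Ns,Ns]$. So more than $(2Ns+1)d^{3r}$ tuples agree in both.

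The tensor product of the maps in a tuple has at most $d^{3r}$ coefficients, each with exponents in $[-Ns,Ns]$. The tensors of these tuples are therefore linearly dependent over $\mathbb Q$. Take the lexicographically greatest tuple in a dependence. Its tensor is a rational combination of the tensors of smaller tuples of the same size and weight.

The value of the whole tree is linear in the tensor placed at the $r$ nodes of this tuple. Hence placing one of the smaller tuples there leaves the value outside $R$. The size and weight are unchanged, which contradicts minimality. Each of the three ranks therefore has fewer than $q$ pieces. ∎

*Proof of Theorem 3.* Start with the tree of Lemma 8, so that $\log s=O(N\log N)$, and contract it in rounds.

A tree with $k\ge2$ nodes has at least $(k-1)/2$ edges whose lower end has rank at most one. Each such edge meets at most three other edges, so at least $k/16$ of them are pairwise disjoint. Contract these edges by plugging the lower piece into the upper one. The new pieces still have at most two holes. Then apply Lemma 9.

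After $O(\log s)$ rounds, a single node remains. Each round retains at most $6rd^3$ pieces. Each of them was retained in the previous round or is made from two pieces that were. Together with the original symbols, they form an SLP of size $N+O(rd^3\log s)=N^{O(1)}$ for a bad tree. ∎

## Appendix B. Three clauses suffice for the lower bounds

Let $\Pi$ consist of variable-disjoint clauses $p(\mathbf x_i)\leftarrow p(\mathbf y_i),p(\mathbf z_i)$ for $1\le i\le j$. A *mosaic* is a finite binary tree of fresh copies of these clauses, in which either child of a node may be missing. Its equations identify the head at each child with the corresponding body atom of its parent.

**Lemma 10.** *In polynomial time one can construct a pure meta-interpreter that preserves termination exactly when all mosaics of $\Pi$ are solvable. Each of its extra arguments is a variable or an argument occurring in $\Pi$.*

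*Proof.* Write $\gamma_i$ for the block of arguments $\mathbf x_i,\mathbf y_i,\mathbf z_i$. Below, `X`, `Y`, `Z`, their primed versions and the `Ui` are tuples of new variables of the appropriate lengths.

```
solve(true, γ1,…,γj, Y, Z).
solve((A,B), γ1,…,γj, X, X') ←
        solve(A, X, Y, Z,  _,…,_, Y, Z),
        solve(B, X',Y',Z', _,…,_, Y',Z').
solve(A, U2,…,Uj,U1, Y, Z) ← clause(A,B), solve(B, U1,…,Uj, Y, Z).
```

Consider a leaf or conjunction node $v$, separated from its nearest conjunction ancestor by $i$ resolution nodes. These nodes rotate the block $\gamma_{1+(i\bmod j)}$ of $v$ to the front. The call in the ancestor equates the two body tuples of this block with the last two tuples of $v$. Those are the head tuples selected below $v$, or fresh variables if $v$ is a leaf. The other blocks are unconstrained.

So $E(S)$ is solvable exactly when the two mosaics below its topmost conjunction node are. It is trivially solvable if there is no such node.

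Conversely, every mosaic is part of one obtained in this way. Use conjunction nodes for its nodes and leaves for its missing children. Put one more conjunction node and a root on top, and select the clauses by chains of between $1$ and $j$ resolution nodes. Lemma 1 completes the proof. ∎

A *succinct grammar* has bit strings of a given length as nonterminals. A Boolean circuit recognises its rules, which have at most two nonterminals on the right and a weight in $\{-1,0,1\}$.

**Lemma 11.** *For succinct grammars, the existence of a derivation tree is EXPTIME-hard. The existence of a derivation tree of total weight zero is NEXPTIME-hard.*

*Proof.* For the first statement, take as nonterminals the configurations of an alternating polynomial-space machine with binary branching. Such machines accept exactly the EXPTIME languages (Chandra et al. 1981).

For the second, we use a tiling problem. Its input is a set of tiles, horizontal and vertical compatibility relations, a corner tile, and a number $L$ in binary. Deciding whether the $L\times L$ square can be tiled is NEXPTIME-complete (Papadimitriou 1994, Chapter 20).

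Take rules $W^\pm_0\to\varepsilon$ of weight $\pm1$, and rules $W^\pm_{i+1}\to W^\pm_iW^\pm_i$ of weight zero. Then $W^\pm_i$ derives weight $\pm2^i$, where $i$ is written in binary. Number the pairs $(a,\tau)$, consisting of an adjacency between cells and a tile, injectively by integers $\iota(a,\tau)$ with polynomially many bits.

The grammar runs through the cells. At each cell it chooses a tile, respecting the corner condition, and predicts compatible tiles for the right and upper neighbours. A prediction $\tau$ across $a$ contributes $+2^{\iota(a,\tau)}$. The cell's own tile $\tau$ contributes $-2^{\iota(a,\tau)}$ for each adjacency $a$ to its left or below it. Auxiliary nonterminals make these rules binary.

The positive contributions are distinct powers of two, and so are the negative ones. They cancel exactly when every prediction is correct. ∎

*Proof of Theorem 5.* We build $\Pi$ from a succinct grammar and apply Lemma 10.

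*Checking derivation trees.* Code each rule application by a chain of unary nodes carrying the inputs and gate values of the circuit. The chain ends in a node labelled by the weight of the rule and its number of children. Place a special root above the whole tree.

A deterministic tree-walking automaton with polynomially many states can check such a code. Its transitions depend on its state, the current label, and the neighbour from which it arrived. It traverses the whole tree depth first, keeping its position within a chain in its state. By excursions of polynomial length, it checks each gate, the start nonterminal, and each bit shared by consecutive rules. It starts with a move down from the root, and accepts by a designated move back to the root.

*Simulating the automaton.* Give $p$ one argument for each pair of a state and a direction. An argument then stands for a move across a tree edge. There is one clause for each label.

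For a non-root label, start with distinct variables everywhere. Identify each move into the node with the next move prescribed by the automaton, if there is one. Body atoms beyond the rank of the label keep their fresh variables.

The root clause has distinct variables everywhere. Let $X$ and $Y$ denote the initial and the accepting move in its first body atom.

Root clauses and unused body atoms cut a mosaic into independent parts. In each part, a move has at most one successor, and $Y$ has none. In such a graph, a vertex is connected to $Y$ only if its sequence of successors reaches $Y$. So the equations identify $X$ with $Y$ exactly when the part below their root is a complete and correct code.

*Two constants.* Replace $X$ and $Y$ by different constants. Some mosaic is then unsolvable exactly when the grammar has a derivation tree. Since EXPTIME is closed under complement, this proves the first statement.

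*Two unary symbols.* Keep $X$ and $Y$, and add four pairs of arguments, called *threads*. For a label of rank two, a thread has $(I,\phi(O))$ in the head and $(I,J)$, $(J,O)$ in the body. For rank one, the first body atom has $(I,O)$. For rank zero, the head has $(I,\phi(I))$. The operation $\phi$ is the identity, with these exceptions:

- at a label of weight $-1$, it is $f$ on thread 1 and $g$ on thread 4;
- at a label of weight $+1$, it is $f$ on thread 2 and $g$ on thread 3.

In the first body atom of the root clause, the four threads are $(X,U)$, $(f(Z),U)$, $(Y,U')$ and $(g(Z'),U')$.

In a part without a root, or one where $X$ and $Y$ are not identified, the threads form disjoint paths that each use a single symbol. Their equations are solvable.

Otherwise the part codes a derivation tree, say with $i$ positive and $j$ negative rules. Its equations amount to

$$X=Y,\qquad f^{j}(X)=f^{i+1}(Z),\qquad g^{i}(Y)=g^{j+1}(Z').$$

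If $i=j$, they force $f(Z)=g(Z')$, which is impossible. If $i>j$, the last equation merely defines $Z'$, and if $i<j$, the middle one merely defines $Z$. In both cases there is a solution.

Thus some mosaic is unsolvable exactly when the grammar has a derivation tree of weight zero. This proves the second statement. ∎

Finally, apply the construction with two constants to the grammar with start symbol $W^+_{2^m}$. This gives an interpreter of size polynomial in $m$ that fails to preserve termination, although $E(S)$ is solvable for every skeleton with fewer than $2^{2^m}$ nodes.
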